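\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Real eigenvalues of random matrix products with a rank one factor:
a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_n$ be a product of $n$ i.i.d.\ real $k\times k$ matrices, with $k$
fixed. T.~R.~Reddy proved that if a factor has rank one with positive
probability, then the spectrum of $A_n$ is real with probability tending
to $1$. We obtain his theorem from the single identity
$(xy^{\top})^2=(y^{\top}x)\,xy^{\top}$. The theorem covers matrices with
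i.i.d.\ entries whose law has an atom. By a separate elementary argument we
reach the same conclusion for i.i.d.\ entries whose law has no atom.
\end{abstract}

\section*{\normalfont \hfil Introduction and results \hfil}

The theory of long products of random matrices of fixed size goes back to
Furstenberg and Kesten \cite{FK}, and an account of it is given in
\cite{BL}. Most of that theory concerns norms and singular values. Our
question is whether the eigenvalues of such a product are real.

For matrices with independent real Gaussian entries, Lakshminarayan \cite{L}
found numerically that the probability of a real spectrum approaches $1$ as
factors are added. Forrester \cite{F} proved this, and N.~K.~Reddy \cite{N1}
treated isotropic matrices under a logarithmic moment condition. Simulations
for other laws appear in \cite{HJL}. T.~R.~Reddy \cite{R} formulated the
general problem. Throughout, $k$ is fixed, $X_1,X_2,\dots$ are i.i.d.\ real
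$k\times k$ matrices, and $A_n=X_1X_2\cdots X_n$.

\begin{conjecture}[\cite{R}]\label{conj}
If the entries of $X_1$ are i.i.d.\ with any law $\mu$, then
\[
\PP(A_n\text{ has real spectrum})\longrightarrow 1\quad\text{as }n\to\infty .
\]
\end{conjecture}

The purpose of this note is to simplify the proof of the main theorem of
\cite{R}, which makes no assumption of independence between entries. We
include the rate, which the original argument also gives.

\begin{theorem}[Reddy]\label{main}
Let $p=\PP(X_1\text{ has rank at most }1)$. For every $n\ge1$,
\[
\PP(A_n\text{ has real spectrum})\ \ge\ 1-(1-p)^n .
\]
In particular, this probability tends to $1$ if $X_1$ has rank one with
positive probability.
\end{theorem}

If the entries are i.i.d.\ and $\mu(\{a\})>0$, then they all equal $a$ with
probability $\mu(\{a\})^{k^2}$. Thus $p>0$, and we recover the corollary
drawn in \cite{R}.

\begin{corollary}\label{atom}
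Conjecture \ref{conj} holds for every $\mu$ with an atom.
\end{corollary}

The bound in Theorem \ref{main} can be attained. Take $k=2$, and let $X_1$ be
a fixed rank one matrix with probability $p$ and a fixed rotation through an
irrational multiple of $\pi$ otherwise. The spectrum of $A_n$ is then real
exactly when some factor has rank one.

The proof in \cite{R} waits for a factor of rank at most one, and we keep
this idea. It then quotes two facts: the rank inequality for products, and
the description of the spectrum of a matrix of rank at most one. The latter
is usually obtained by computing the dimension of the kernel, comparing
geometric with algebraic multiplicity, and summing the eigenvalues to get the
trace. We replace all of this by one regrouping of a product, which is a
textbook identity. The original proof is already short, so the saving is
modest. What it achieves is that nothing is left to quote, beyond writing a
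matrix of rank at most one as a column times a row.

\begin{proof}[Proof of Theorem \ref{main}]
With probability $1-(1-p)^n$, some factor $X_i$ with $i\le n$ equals
$uv^{\top}$ for real columns $u,v$. Then
$A_n=(X_1\cdots X_{i-1}u)(v^{\top}X_{i+1}\cdots X_n)=:xy^{\top}$, so
\[
A_n^2=x(y^{\top}x)y^{\top}=cA_n,\qquad c=y^{\top}x\in\mathbb{R}.
\]
Every eigenvalue therefore satisfies $\lambda^2=c\lambda$, and is $0$ or $c$.
\end{proof}

The proof of Reddy's theorem is now complete, and uses nothing that follows.
We add a complement to it. When $\mu$ has no atom, we can wait instead for a
factor with widely separated singular values. This gives the remaining case
of the conjecture.

\begin{proposition}\label{noatom}
Conjecture \ref{conj} holds for every $\mu$ without atoms. With Corollary
\ref{atom}, it therefore holds for every $\mu$.
\end{proposition}

This statement is within reach of existing theory. P\'eneau
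\cite[Theorem 1.6]{P} separates the two largest eigenvalue moduli, with
exponentially high probability and no moment assumption, for proximal and
strongly irreducible laws. One can apply his result to exterior powers,
checking its hypotheses by \cite{GM}. Our argument uses neither paper and
gives no rate. Its ingredients have precedents. Traces of exterior powers are
used in \cite{N2} to compare eigenvalues with singular values. Multiplying by
extra factors to reach general position is familiar from \cite{AMS,P}. The
test for real zeros is the classical dominant term argument, and \cite{K}
gives a sharper test for positive coefficients.

Write $\sigma_1(M)\ge\dots\ge\sigma_k(M)$ for the singular values of $M$, and
$\wedge^jM$ for its matrix of $j\times j$ minors. With $\|\cdot\|$ the
operator norm, we use the standard identities
\begin{gather*}
\wedge^j(MN)=(\wedge^jM)(\wedge^jN),\qquad
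\|\wedge^jM\|=\sigma_1(M)\cdots\sigma_j(M),\\
\det(I+tM)=1+\sum_{j=1}^k\tr(\wedge^jM)\,t^j .
\end{gather*}
Call a real matrix $T$ \emph{$L$-separated} if it is invertible and
$\sigma_j(T)>L\sigma_{j+1}(T)$ for $1\le j<k$. By Fubini's theorem and
induction on the number of variables, a nonzero polynomial in independent
atomless random variables is almost surely nonzero. In particular, the $X_i$
in Proposition \ref{noatom} are almost surely invertible. We deduce the
proposition from the next lemma.

\begin{lemma}\label{sep}
Let $X,Y$ be independent $k\times k$ matrices with i.i.d.\ entries of
atomless law $\mu$, and let $\varepsilon>0$. There is $L\ge1$ such that, for
every $L$-separated $T$ and every invertible real $D$,
\[
\PP(XTYD\text{ has real spectrum})\ge1-\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $1\le j\le k$. For real matrices $P,Q$ of order $\binom kj$ and norm $1$,
put
\[
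f_{P,Q}=\tr\bigl((\wedge^jX)P(\wedge^jY)Q\bigr)
=\sum_{a,b,c,d}P_{bc}Q_{da}\,(\wedge^jX)_{ab}(\wedge^jY)_{cd}.
\]
Distinct minors share no monomial, and some $P_{bc}Q_{da}$ is nonzero. So
$f_{P,Q}$ is a nonzero polynomial in the entries of $X$ and $Y$, and is
almost surely nonzero. It follows that there is an integer $m\ge1$ with
\begin{equation}\label{tight}
\PP\bigl(1/m\le|f_{P,Q}|\le m\bigr)\ge1-\varepsilon/k
\quad\text{for all such }P,Q.
\end{equation}
Otherwise each $m$ has a pair $(P_m,Q_m)$ violating \eqref{tight}. Along a
subsequence these pairs converge to some $(P,Q)$, and then
$f_{P_m,Q_m}\to f_{P,Q}\ne0$ almost surely. The probabilities in question
tend to $1$, which is a contradiction. Choose one $m$ that works for all $j$,
and set $L=9m^4$.

Write $\det(I+tXTYD)=\sum_{j=0}^ka_jt^j$. Put $w_0=1$ and
$w_j=\|\wedge^jT\|\,\|\wedge^jD\|$. Apply \eqref{tight} to the normalizations
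of $\wedge^jT$ and $\wedge^jD$. With probability at least $1-\varepsilon$, we
get $w_j/m\le|a_j|\le mw_j$ for all $j$. On this event the numbers
$q_j=|a_{j-1}/a_j|$, $1\le j\le k$, satisfy
\[
\frac{q_{j+1}}{q_j}\ \ge\ \frac{w_j^2}{m^4\,w_{j-1}w_{j+1}}
=\frac1{m^4}\,\frac{\sigma_j(T)}{\sigma_{j+1}(T)}\,
\frac{\sigma_j(D)}{\sigma_{j+1}(D)}\ \ge\ 9\qquad(1\le j<k).
\]
Hence, on the circle $|t|=3q_j$, the terms $|a_it^i|$ shrink by a factor of
at least $3$ with each step of $i$ away from $j$. The terms with $i\ne j$ add
up to less than $2(\frac13+\frac19+\cdots)|a_jt^j|=|a_jt^j|$. By Rouch\'e's
theorem, the polynomial has exactly $j$ zeros in $|t|<3q_j$, counted with
multiplicity. Setting $q_0=0$, we find exactly one zero in each of the $k$
regions $3q_{j-1}\le|t|<3q_j$. These regions are invariant under conjugation,
so all $k$ zeros are real. The eigenvalues of $XTYD$ are their negative
reciprocals.
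\end{proof}

\begin{proof}[Proof of Proposition \ref{noatom}]
Fix $0<\varepsilon<1$ and take $L$ from Lemma \ref{sep}. We first check that
$\rho=\PP(X_1\text{ is $L$-separated})$ is positive. Let $U$ be the identity
matrix with its first column replaced by a column of ones, and let
$K=\|U\|^2\|U^{-1}\|^2$. The support $S$ of $\mu$ has no isolated point. So we
can pick a nonzero $d_1\in S$, and then successively $d_2,\dots,d_k$, with
\[
d_1+d_j\in S,\qquad 0<|d_j|<|d_{j-1}|/(KL)\qquad(2\le j\le k).
\]
Every entry of $T=U\diag(d_1,\dots,d_k)U^{\top}$ is $d_1$ or one of these
$d_1+d_j$, so $T$ lies in the support of the law of $X_1$. Since
$|d_j|/\|U^{-1}\|^2\le\sigma_j(T)\le\|U\|^2|d_j|$, the matrix $T$ is
$L$-separated. Being $L$-separated is an open condition, so $\rho>0$.

For $1\le i\le n/3$, let $E_i$ be the event that $X_{3i-1}$ is the first
$L$-separated matrix among $X_2,X_5,X_8,\dots$. Write
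$A_n=BX_{3i-2}X_{3i-1}X_{3i}C$, where $B$ and $C$ collect the earlier and the
later factors. Almost surely, $CB$ is invertible and $A_n$ is similar to
$X_{3i-2}X_{3i-1}X_{3i}(CB)$. Condition on all factors except $X_{3i-2}$ and
$X_{3i}$. This determines $E_i$, $X_{3i-1}$ and $CB$, so Lemma \ref{sep} gives
\[
\PP(E_i\text{ occurs and }A_n\text{ has real spectrum})
\ge(1-\varepsilon)\PP(E_i).
\]
The events $E_i$ are disjoint, and summing over $i$ yields
\[
\PP(A_n\text{ has real spectrum})\ge
(1-\varepsilon)\bigl(1-(1-\rho)^{\lfloor n/3\rfloor}\bigr).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
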